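\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Pathwise Proof of Asymptotic Normality of the Maximum Likelihood
Estimator for Small Noise Multiscale Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the central limit theorem of Spiliopoulos and
Chronopoulou for the maximum likelihood estimator in diffusions with small noise
and rapidly oscillating coefficients. It includes convergence of all moments and
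uniformity on compact sets of parameters, and it treats the three scaling regimes
together. A deterministic compactness argument bounds the estimation error by the
noise level times one random variable with bounded moments. This replaces the
Ibragimov--Has'minskii theory and all estimates of the speed of averaging.
\end{abstract}

\maketitle

\section{Introduction}

Diffusions with weak noise and a fine periodic structure are used to model motion
in rough energy landscapes. To calibrate such a model, one has to recover the
parameters of its drift from an observed trajectory. We consider the
$d$-dimensional equation
\begin{equation}\label{E:SDE}
dX_t=\Big[\frac{\eps}{\delta}\,b_\theta+c_\theta\Big]\Big(X_t,\frac{X_t}{\delta}\Big)dt
+\sqrt{\eps}\,\sigma\Big(X_t,\frac{X_t}{\delta}\Big)dW_t,
\qquad X_0=x_0,\quad 0\le t\le T.
\end{equation}
Here $W$ is a standard Brownian motion in $\R^d$, the coefficients are periodic in
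their second argument, and $\theta\in\Theta\subset\R^p$ is unknown. The length
scale $\delta=\delta(\eps)>0$ vanishes with $\eps$, in one of three ways:
\[
\eps/\delta\to\infty\ \ (\text{Regime 1}),\qquad
\eps/\delta\to\gamma\in(0,\infty)\ \ (\text{Regime 2}),\qquad
\eps/\delta\to0\ \ (\text{Regime 3}).
\]

The main theorem of Spiliopoulos and Chronopoulou \cite[Theorem 5.2]{SC} concerns
the maximum likelihood estimator (MLE) $\hat\theta$ in Regime 1 with $b=0$ and in
Regimes 2 and 3. It states that $\eps^{-1/2}(\hat\theta-\theta)$ is asymptotically
normal, with the inverse Fisher information as covariance, and that all its moments
converge, uniformly for $\theta$ in compact sets. We reprove it as
Theorem~\ref{T:CLT}. Identifiability is imposed in \cite[Section 4]{SC} but is not
repeated in the statement of that theorem. We list it explicitly, because the
conclusion can fail without it; see Section~\ref{S:Example}.

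The proof in \cite{SC} starts from the averaging theorem of \cite{DS} and verifies
the three conditions of the Ibragimov--Has'minskii theory \cite{IH,Kut}. The hardest
is a tail bound for the likelihood ratio, which is derived from two auxiliary
Poisson equations and a chain of exponential moment estimates. Gailus and
Spiliopoulos \cite{GS} follow the same program for a non-periodic slow--fast
system. Other routes to moment convergence are Yoshida's polynomial large
deviation inequality \cite{Yos} and, for other models, the direct arguments of
Barnes and Dytso \cite{BD} and Nguyen \cite{Ngu}. These all use a rate of
convergence in the underlying law of large numbers. For \eqref{E:SDE} such a rate
is a real obstacle. In Regime 3 the fast motion is only assumed to be uniquely
ergodic, and $\delta$ may vanish more slowly than every power of $\eps$.

Our proof uses no rate. We collect the relevant stochastic integrals in one random
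variable $R\ge1$, whose moments are bounded uniformly in $\eps$ and $\theta$, and
show that
\begin{equation}\label{E:key}
|\hat\theta-\theta|\le C\sqrt\eps\,R\qquad\text{almost surely},
\end{equation}
with a deterministic constant $C$. The reason is as follows. Since $\Theta$ is
bounded, a sequence of paths that violates \eqref{E:key} with ever larger constants
must satisfy $\sqrt\eps R\to0$. Every such sequence obeys the averaging principle,
by compactness. Along it the log-likelihood therefore falls off quadratically, up
to a term of size $\sqrt\eps R\,|\hat\theta-\theta|$, and this is a contradiction.
Once \eqref{E:key} is known, moments are controlled and the central limit theorem
follows by completing a square.

The separate devices are known. Averaging through occupation measures is taken from
\cite{Kurtz} and, for this model, \cite{DS}; we apply it to individual paths
instead of their laws. Comparing the criterion at $\hat\theta$ and at $\theta$ is
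the basic inequality of least squares theory \cite{vdG}, and the square is completed
as in \cite[Theorem 5.23]{vdV}. Controlling a field of martingales through the
moments of its increments is standard \cite{IH,Yos}. Boundedness of $\Theta$ is also
what handles atypical samples in \cite{BD,Ngu}, and a pathwise view of the MLE is
used to study robustness in \cite{DFM}. Our contribution is to combine these devices
in the compactness proof of \eqref{E:key}.

No result of \cite{SC} or \cite{DS} is assumed. Besides It\^o calculus, we use
Kolmogorov's continuity criterion and Echeverr\'ia's criterion for invariant
measures. Schauder theory enters only to show that the averaged equation, which
defines the Fisher information, is well posed.

Section~\ref{S:Prelim} fixes the assumptions and Section~\ref{S:MLE} introduces the
likelihood and the variable $R$. Section~\ref{S:Limit} proves \eqref{E:key}, and
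Section~\ref{S:CLT} deduces the central limit theorem. Section~\ref{S:Example}
discusses identifiability. Two routine lemmas are proved in the appendix.

\section{Notation and assumptions}\label{S:Prelim}

Let $\Y=\R^d/\lambda\mathbb{Z}^d$, where $\lambda$ is the period. Write
$\alpha=\sigma\sigma^\top$ and $A:B=\sum_{i,j}A_{ij}B_{ij}$. Lipschitz and H\"older
norms include the supremum norm. The next two conditions are in force throughout.

\begin{condition}\label{C:coef}
\begin{enumerate}
\item The set $\Theta$ is open, bounded and convex. The derivatives
$\nabla_\theta b_\theta$ and $\nabla_\theta c_\theta$ exist, are bounded, and are
Lipschitz in $\theta$ uniformly in $(x,y)$.
\item For each $\theta$, the functions $b_\theta,c_\theta,\sigma$ are bounded and
Lipschitz on $\R^d\times\Y$. The matrix $\alpha$ is uniformly positive definite.
\item In Regime 1, $b=0$.
\end{enumerate}
\end{condition}

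\begin{condition}\label{C:reg3}
In Regime 3, for each $(\theta,x)$ the flow $\dot y=c_\theta(x,y)$ on $\Y$ has
exactly one invariant probability measure $\mu_{\theta,x}$. It is Lipschitz in $x$,
in the sense that for all Lipschitz functions $g$ on $\Y$,
\begin{equation}\label{E:Lip}
|\mu_{\theta,x}(g)-\mu_{\theta,x'}(g)|\le C_\theta\|g\|_{\rm Lip}\,|x-x'|.
\end{equation}
\end{condition}

These follow from Conditions 2.1, 2.3 and 5.1(1) of \cite{SC}, where the central
limit theorem is written out for $b=0$. We keep $b$ in Regimes 2 and 3, with the
same smoothness as $c$. Conditions 5.1(3) and 5.1(4) of \cite{SC} will not be needed.

Put $a^\eps_\theta=(\eps/\delta)b_\theta+c_\theta$ and let $a_\theta$ be its limit,
which is $\gamma b_\theta+c_\theta$ in Regime 2 and $c_\theta$ otherwise. We always
take $\eps\le\eps_0$, where $\eps_0$ is so small that $\eps/\delta$ is bounded in
Regimes 2 and 3. The drifts and their $\theta$-derivatives extend by continuity to
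$\bar\Theta$ and are bounded uniformly in $\eps$ and $\theta$. The derivatives are
continuous in $(x,y)$, being uniform limits of difference quotients.

One formula describes the fast motion in all regimes.

\begin{definition}
Let $\rho_\eps=\eps/(\eps+\delta)$ and $\rho=\lim_{\eps\to0}\rho_\eps$, and set
\[
\LL_{\theta,x}=(1-\rho)\,a_\theta(x,y)\cdot\nabla_y+\frac{\rho}{2}\,\alpha(x,y):\nabla_y^2 .
\]
\end{definition}

In the three regimes $\rho$ equals $1$, $\gamma/(1+\gamma)$ and $0$. Up to a positive
factor, these are the three operators of \cite{SC}. We use Echeverr\'ia's criterion
\cite{Ech}, \cite[Theorem 4.9.17]{EK} in the following form. If $\LL$ is the generator
of a possibly degenerate stochastic differential equation on $\Y$ with Lipschitz
coefficients, then a probability measure $\nu$ is invariant if and only if
$\nu(\LL\phi)=0$ for all $\phi\in C^2(\Y)$.

\begin{lemma}\label{L:ODE}
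Let $\theta\in\Theta$. Each operator $\LL_{\theta,x}$ has a unique invariant
probability measure $\mu_{\theta,x}$, and there is a unique solution
$\bar X=\bar X^\theta$ of
\begin{equation}\label{E:ODE}
\bar X_t=x_0+\int_0^t\!\int_\Y a_\theta(\bar X_s,y)\,\mu_{\theta,\bar X_s}(dy)\,ds,
\qquad 0\le t\le T.
\end{equation}
\end{lemma}

See the appendix for the proof. For a continuous function $f$ on $\R^d\times\Y$ we write
\[
\Pi_\theta(f)=\int_0^T\!\!\int_\Y f(\bar X^\theta_s,y)\,\mu_{\theta,\bar X^\theta_s}(dy)\,ds .
\]

\section{The maximum likelihood estimator}\label{S:MLE}

From now on $\theta\in\Theta$ is the true parameter and $\beta\in\bar\Theta$ is a
candidate value. Let $X$ be the strong solution of \eqref{E:SDE} and let
$Y=X/\delta$, viewed in $\Y$. Inside time integrals, functions written without
arguments are evaluated at $(X_s,Y_s)$. The dependence of random variables on
$(\eps,\theta)$ is suppressed. By Girsanov's theorem, $\eps$ times the
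log-likelihood is
\[
Z(\beta)=\int_0^T\alpha^{-1}a^\eps_\beta\cdot dX_s-\frac12\int_0^T|\sigma^{-1}a^\eps_\beta|^2\,ds .
\]
Introduce the $d\times p$ matrices
\[
S^\eps_{\theta,\beta}=\sigma^{-1}\int_0^1(\nabla_\theta a^\eps)_{\theta+h(\beta-\theta)}\,dh,
\qquad\text{so that}\qquad
\sigma^{-1}(a^\eps_\beta-a^\eps_\theta)=S^\eps_{\theta,\beta}\,(\beta-\theta).
\]
They are bounded and Lipschitz in $\beta$, uniformly in all other variables. Define
$S_{\theta,\beta}$ in the same way from $a$. Then
$S^{\eps_n}_{\theta_n,\beta_n}\to S_{\theta,\beta}$ uniformly in $(x,y)$ whenever
$(\eps_n,\theta_n,\beta_n)\to(0,\theta,\beta)$.

Substituting \eqref{E:SDE} in $Z$ gives the exact identity
\begin{equation}\label{E:identity}
Z(\beta)-Z(\theta)=\sqrt\eps\,(\beta-\theta)\cdot N(\beta)
-\tfrac12(\beta-\theta)^\top J(\beta)\,(\beta-\theta),
\end{equation}
where
\[
N(\beta)=\int_0^T(S^\eps_{\theta,\beta})^\top dW_s,\qquad
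J(\beta)=\int_0^T(S^\eps_{\theta,\beta})^\top S^\eps_{\theta,\beta}\,ds .
\]

Next, fix smooth functions $\phi_1,\phi_2,\dots$ on $\Y$ with $|\nabla\phi_k|\le1$
whose span is dense in $C^2(\Y)$, for instance rescaled sines and cosines. Let
\[
M^0_t=\int_0^t\sigma\,dW_s,\qquad
M^k_t=\int_0^t\nabla\phi_k\cdot\sigma\,dW_s\quad(k\ge1).
\]

\begin{lemma}\label{L:R}
The field $N$ has a continuous version on $\bar\Theta$, and the random variable
\[
R=1+\|N\|_{C^{1/2}(\bar\Theta)}+\sum_{k\ge0}2^{-k}\sup_{t\le T}|M^k_t|
\]
satisfies $\sup_{\eps\le\eps_0,\,\theta\in\Theta}\E_\theta R^q<\infty$ for every $q>0$.
\end{lemma}

The proof, given in the appendix, uses only that the integrands are bounded and
Lipschitz in $\beta$.

By \eqref{E:identity}, $Z$ has a continuous version too. It is determined by its
values on a countable dense set, so it is a function of the data. The MLE
$\hat\theta$ is any measurable maximizer of $Z$ over $\bar\Theta$. Taking the closure
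guarantees existence, and every maximizer over $\Theta$ is also one over $\bar\Theta$.

For each $(\eps,\theta)$ we discard a null set, outside which $R<\infty$,
\eqref{E:identity} holds for all $\beta$, and both \eqref{E:SDE} and It\^o's formula
for each $\phi_k(Y_t)$ hold for all $t$. A triple $(\eps,\theta,\omega)$ with $\omega$
outside this null set is called a \emph{sample}. Quantities attached to the $n$th
member of a sequence are denoted by $X^n,R_n,J_n,\hat\theta_n$, and so on.

\section{Limiting likelihood along individual paths}\label{S:Limit}

The arguments of this section are deterministic.

\begin{definition}
Set $\bar J(\theta,\beta)=\Pi_\theta(S_{\theta,\beta}^\top S_{\theta,\beta})$.
The Fisher information matrix is
\[
I(\theta)=\bar J(\theta,\theta)
=\Pi_\theta\big((\nabla_\theta a_\theta)^\top\alpha^{-1}\nabla_\theta a_\theta\big).
\]
\end{definition}

\begin{theorem}\label{T:avg}
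Let $(\eps_n,\theta_n,\omega_n)$ be samples with $\theta_n\to\theta\in\Theta$ and
$\sqrt{\eps_n}R_n\to0$. Then $X^n\to\bar X^\theta$ uniformly on $[0,T]$, and
$J_n(\beta_n)\to\bar J(\theta,\beta)$ whenever $\beta_n\to\beta$ in $\bar\Theta$.
\end{theorem}

\begin{proof}
Note that $\eps_n\to0$, because $R_n\ge1$. It suffices to show that every subsequence
has a further subsequence along which the conclusions hold.

The paths $X^n-\sqrt{\eps_n}M^{0,n}$ start at $x_0$ and are uniformly Lipschitz,
and $\sqrt{\eps_n}M^{0,n}\to0$ uniformly. By the Arzel\`a--Ascoli theorem we may assume
that $X^n$ converges uniformly to a path $x$. We may also assume that the images of
Lebesgue measure under $s\mapsto(s,Y^n_s)$ converge weakly on the compact space
$[0,T]\times\Y$. The first marginal of the limit is Lebesgue measure, so the limit has
the form $\nu_s(dy)\,ds$ with probability measures $\nu_s$. Consequently, if $f$ is
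continuous and $f_n\to f$ uniformly, then
\begin{equation}\label{E:occ}
\int_0^tf_n(X^n_s,Y^n_s)\,ds\longrightarrow\int_0^t\!\int_\Y f(x_s,y)\,\nu_s(dy)\,ds,
\qquad 0\le t\le T.
\end{equation}

It\^o's formula for $\phi_k(Y_t)$, multiplied by $\delta^2/(\eps+\delta)$, reads
\[
\frac{\delta^2}{\eps+\delta}\big[\phi_k(Y_t)-\phi_k(Y_0)\big]
=\int_0^t\Big[(1-\rho_\eps)\,a^\eps_\theta\cdot\nabla\phi_k
+\frac{\rho_\eps}{2}\,\alpha:\nabla^2\phi_k\Big]ds+(1-\rho_\eps)\sqrt\eps\,M^k_t .
\]
Along our samples the left side is $O(\delta(\eps_n))$, and the last term is at most
$2^k\sqrt{\eps_n}R_n$ in absolute value. Both tend to zero, so \eqref{E:occ} gives
\[
\int_0^t\nu_s(\LL_{\theta,x_s}\phi_k)\,ds=0\qquad\text{for all $t$ and $k$}.
\]
Thus, for almost every $s$, we have $\nu_s(\LL_{\theta,x_s}\phi)=0$ for all the
functions $\phi=\phi_k$, and by density for all $\phi\in C^2(\Y)$. By Echeverr\'ia's
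criterion and uniqueness of the invariant measure, $\nu_s=\mu_{\theta,x_s}$ for
almost every $s$.

Now \eqref{E:occ} with $f_n=a^{\eps_n}_{\theta_n}$ shows that $x$ solves
\eqref{E:ODE}, so $x=\bar X^\theta$. The second assertion is \eqref{E:occ} with
$f_n=(S^{\eps_n}_{\theta_n,\beta_n})^\top S^{\eps_n}_{\theta_n,\beta_n}$ and $t=T$.
\end{proof}

By \eqref{E:identity}, along such samples $Z_n(\beta)-Z_n(\theta_n)$ converges to
$-\frac12D(\theta,\beta)$, where
\begin{equation}\label{E:D}
D(\theta,\beta)=(\beta-\theta)^\top\bar J(\theta,\beta)\,(\beta-\theta)
=\Pi_\theta\big(|\sigma^{-1}(a_\beta-a_\theta)|^2\big).
\end{equation}
Fix a compact set $K\subset\Theta$. We require that this limit have a unique and
nondegenerate maximum.

\begin{condition}\label{C:id}
For every $\theta\in K$:
\begin{enumerate}
\item the matrix $I(\theta)$ is positive definite;
\item $D(\theta,\beta)>0$ for all $\beta\in\bar\Theta\setminus\{\theta\}$.
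\end{enumerate}
\end{condition}

The two parts are implied by Conditions 5.1(2) and 4.4 of \cite{SC}, respectively.

\begin{theorem}\label{T:bound}
Under Condition~\ref{C:id} there is a constant $C$ such that
$|\hat\theta-\theta|\le C\sqrt\eps\,R$ for every sample with $\theta\in K$.
\end{theorem}

\begin{proof}
Otherwise there are samples with $\theta_n\in K$ and
$|\hat\theta_n-\theta_n|>n\sqrt{\eps_n}R_n$. Since $\Theta$ is bounded,
$\sqrt{\eps_n}R_n\to0$. Passing to a subsequence, we may assume that
\[
\theta_n\to\theta\in K,\qquad\hat\theta_n\to\beta\in\bar\Theta,\qquad
e_n:=\frac{\hat\theta_n-\theta_n}{|\hat\theta_n-\theta_n|}\to e,\quad |e|=1 .
\]
Since $Z_n(\hat\theta_n)\ge Z_n(\theta_n)$ and $|N_n(\hat\theta_n)|\le R_n$,
identity \eqref{E:identity} gives
\[
0\le e_n^\top J_n(\hat\theta_n)\,e_n
\le\frac{2\sqrt{\eps_n}R_n}{|\hat\theta_n-\theta_n|}<\frac2n .
\]
Hence $e^\top\bar J(\theta,\beta)\,e=0$ by Theorem~\ref{T:avg}. If $\beta=\theta$, this
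contradicts Condition~\ref{C:id}(1). If $\beta\ne\theta$, then
$e=(\beta-\theta)/|\beta-\theta|$, so $D(\theta,\beta)=0$, which contradicts
Condition~\ref{C:id}(2).
\end{proof}

\section{Central limit theorem and convergence of moments}\label{S:CLT}

\begin{theorem}\label{T:CLT}
Consider any of the three regimes, and assume Conditions~\ref{C:coef}, \ref{C:reg3}
and~\ref{C:id}. Let $\zeta$ be a standard normal vector in $\R^p$. For every
continuous function $g:\R^p\to\R$ of at most polynomial growth,
\[
\lim_{\eps\to0}\ \sup_{\theta\in K}\Big|\,
\E_\theta\,g\Big(\eps^{-1/2}I(\theta)^{1/2}(\hat\theta-\theta)\Big)-\E\,g(\zeta)\Big|=0 .
\]
\end{theorem}

Bounded functions $g$ give convergence in distribution uniformly on $K$, and
$g(u)=|u|^q$ gives uniform convergence of the moments of every order $q>0$. These are
the two assertions of \cite[Theorem 5.2]{SC}.

\begin{proof}
Since $K$ is compact, it suffices to prove convergence of the expectation along
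arbitrary sequences $\eps_n\to0$ and $\theta_n\to\theta$ in $K$. Write
\[
I=I(\theta),\qquad u_n=\frac{\hat\theta_n-\theta_n}{\sqrt{\eps_n}},\qquad
\xi_n=N_n(\theta_n),\qquad w_n=I^{-1}\xi_n .
\]

\emph{Step 1: $J_n(\theta_n)\to I$ and $u_n-w_n\to0$ in probability.}
The variables $R_n$ are tight by Lemma~\ref{L:R}. So it is enough to prove, for each
fixed $r$, that both limits hold uniformly over samples with $R_n\le r$. Equivalently,
we may pass to any subsequence, choose any $\omega_n$ with $R_n(\omega_n)\le r$, and
prove the limits along these samples.

Along them $w_n$ is bounded, and so is $u_n$ by Theorem~\ref{T:bound}. Let $v_n$ be any
bounded sequence in $\R^p$. Then $\beta_n=\theta_n+\sqrt{\eps_n}v_n$ tends to $\theta$,
and so lies in $\Theta$ for large $n$. We have
$|N_n(\beta_n)-\xi_n|\le r|\beta_n-\theta_n|^{1/2}\to0$, and $J_n(\beta_n)\to I$ by
Theorem~\ref{T:avg}. The choice $v_n=0$ gives the first limit. In general,
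\eqref{E:identity} becomes
\[
\frac{Z_n(\beta_n)-Z_n(\theta_n)}{\eps_n}
=v_n\cdot\xi_n-\tfrac12v_n^\top Iv_n+o(1)
=\tfrac12|I^{1/2}w_n|^2-\tfrac12|I^{1/2}(v_n-w_n)|^2+o(1).
\]
By the definition of the MLE, the left side is at least as large for $v_n=u_n$ as for
$v_n=w_n$. Therefore $u_n-w_n\to0$.

\emph{Step 2: $u_n$ converges in distribution to $I^{-1/2}\zeta$.}
Let $v\in\R^p$. The stochastic integral $v\cdot\xi_n$ has quadratic variation
$v^\top J_n(\theta_n)v$, which is bounded by a constant independent of $n$. Its complex
exponential martingale is therefore bounded, and
\[
\E_{\theta_n}\exp\big(iv\cdot\xi_n+\tfrac12v^\top J_n(\theta_n)v\big)=1 .
\]
Step 1 and bounded convergence give
$\E_{\theta_n}e^{iv\cdot\xi_n}\to e^{-v^\top Iv/2}$. Thus $w_n$ converges in
distribution to $I^{-1/2}\zeta$, and by Step 1 so does $u_n$.

\emph{Step 3: normalization and moments.}
Step 1 shows that $\E_{\theta_n}J_n(\theta_n)\to I(\theta)$ for every choice of
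$\eps_n\to0$ and $\theta_n\to\theta$ in $K$. This forces $I(\theta_n)\to I(\theta)$.
Indeed, by the case of constant parameter sequences, we can choose auxiliary noise
levels $\eps_n'<1/n$ at which this expectation is within $1/n$ of $I(\theta_n)$.

Hence $I(\theta_n)^{1/2}u_n$ converges in distribution to $\zeta$. By
Theorem~\ref{T:bound} its norm is at most a constant times $R_n$. Lemma~\ref{L:R} then
shows that the variables $g(I(\theta_n)^{1/2}u_n)$ are uniformly integrable, so their
expectations converge to $\E\,g(\zeta)$.
\end{proof}

\begin{remark}
If $Z$ has no maximizer in the open set $\Theta$, then
$C\sqrt\eps R\ge\operatorname{dist}(K,\partial\Theta)$ by Theorem~\ref{T:bound}. This
event has probability $O(\eps^q)$ for every $q$, uniformly on $K$. So
Theorem~\ref{T:CLT} holds whatever value in $\bar\Theta$ the estimator is given on it.
\end{remark}

\section{The role of identifiability}\label{S:Example}

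Condition 4.4 of \cite{SC} asks that $\frac12D(\theta,\beta)\ge\eta$ whenever
$|\beta-\theta|>\eta$. Since $D(\theta,\beta)=O(|\beta-\theta|^2)$, the lower bound has
to be read as some positive number depending on $\eta$. By continuity of
$D(\theta,\cdot)$ on the compact set $\bar\Theta$, that reading is equivalent to
Condition~\ref{C:id}(2).

The condition cannot be omitted. In Regime 1 or 2, take $d=2$, let $\sigma$ be the
identity, and put
\[
\Theta=(-1,7),\qquad b=0,\qquad c_\theta=(\cos\theta,\sin\theta).
\]
The invariant measure is uniform and $I(\theta)=T$, so all the hypotheses listed in
the statement of \cite[Theorem 5.2]{SC} hold. But $\theta=0$ and $\theta=2\pi$ give
the same law of $X$, and no estimator is consistent at both.

Locally, on the other hand, the condition is automatic. Suppose that the eigenvalues
of $I(\theta)$ are at least $c_0>0$ on $\Theta$, as in \cite{SC}, and let $\ell$ be a
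uniform Lipschitz constant of $\beta\mapsto S_{\theta,\beta}$. The triangle inequality
in $L^2(\Pi_\theta)$ gives
\[
D(\theta,\beta)^{1/2}\ge|\beta-\theta|\,\big(\sqrt{c_0}-\ell\sqrt T\,|\beta-\theta|\big).
\]
So Theorem~\ref{T:CLT} applies, with no separate identifiability assumption, to the
MLE over any open convex $\Theta'\subset\Theta$ with
$\ell\sqrt T\operatorname{diam}\Theta'<\sqrt{c_0}$. If the drift is affine in $\theta$,
then $\ell=0$ and we may take $\Theta'=\Theta$.

\section{Conclusions}

Consistency, asymptotic normality and convergence of moments of the MLE all follow
from the identity \eqref{E:identity} and a qualitative averaging principle for single
paths. The regimes differ only in the limiting drift and the number $\rho$. Because
the argument is by compactness, it gives no explicit value for the constant in
\eqref{E:key}. Regime 1 with $b\ne0$, for which \cite{SC} studies a different
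estimator, is outside the theorem and is not treated here.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{L:ODE}]
Fix $\theta$ and drop it from the notation. It suffices to show that $\mu_x$ exists,
is unique, and satisfies \eqref{E:Lip} locally in $x$. The averaged drift
$x\mapsto\mu_x(a(x,\cdot))$ is then bounded and locally Lipschitz, so \eqref{E:ODE} has
a unique solution. In Regime 3 these properties are Condition~\ref{C:reg3}.

In Regimes 1 and 2, an invariant probability measure exists because the process is
Feller and $\Y$ is compact. The operator $\LL_x$ is uniformly elliptic with Lipschitz
coefficients, so Schauder theory says that $\LL_x-1$ is an isomorphism from
$C^{2,1/2}(\Y)$ onto $C^{1/2}(\Y)$ \cite[Chapter 4]{Kry}. Its compact perturbation
\[
A_x\phi=\LL_x\phi+\int_\Y\phi\,dy
\]
is injective. Indeed, if $A_x\phi=0$, then evaluation at a maximum and at a minimum of
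$\phi$ gives $\int\phi\,dy=0$, and the strong maximum principle gives $\phi=0$. By the
Fredholm alternative, $A_x$ is an isomorphism.

The coefficients of $\LL_x-\LL_{x'}$ are $O(|x-x'|)$ and uniformly Lipschitz in $y$,
so they tend to zero in $C^{1/2}(\Y)$ as $x'\to x$. Thus $A_x$ is norm continuous in
$x$, and $\|A_x^{-1}\|$ is locally bounded. Given a Lipschitz function $g$, put
$\phi=A_x^{-1}g$. Every invariant probability measure of $\LL_x$ integrates $g$ to
$\int\phi\,dy$, which proves uniqueness. Moreover,
\[
\mu_{x'}(g)-\mu_x(g)=\mu_{x'}(\LL_x\phi)=\mu_{x'}\big((\LL_x-\LL_{x'})\phi\big),
\]
and the right side is at most $C|x-x'|\,\|A_x^{-1}\|\,\|g\|_{\rm Lip}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:R}]
We may assume that $q>2p$. The Burkholder--Davis--Gundy inequality gives
\[
\E_\theta\sup_{t\le T}|M^k_t|^q\le C_q,\qquad
\E_\theta|N(\theta)|^q\le C_q,\qquad
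\E_\theta|N(\beta)-N(\beta')|^q\le C_q|\beta-\beta'|^q,
\]
with $C_q$ independent of $k$, $\eps$ and $\theta$. Extend $N$ to a cube containing
$\bar\Theta$ by composing it with the nearest point projection onto $\bar\Theta$. The
projection is $1$-Lipschitz, so the last bound persists. By Kolmogorov's criterion
\cite[Theorem I.2.1]{RY}, a field on a cube of $\R^p$ that satisfies this bound has a
continuous version. Its H\"older seminorm of any exponent below $1-p/q$ is bounded in
$L^q$ by a constant depending only on $C_q$, $q$, the exponent and the cube. Since
$1/2<1-p/q$, this and the bound on $N(\theta)$ control $\|N\|_{C^{1/2}(\bar\Theta)}$ in
$L^q$. Minkowski's inequality handles the sum over $k$.
\end{proof}

\end{document}
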